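# DOES THE RATE FUNCTION OF THE MAXIMUM LIKELIHOOD ESTIMATOR DETERMINE A LOCATION FAMILY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a log-concave density can be recovered from the large deviation rate function of the maximum likelihood estimator of its location. In general it cannot. There are infinite dimensional families of even, continuously differentiable, strongly log-concave densities with exactly the same rate function. Such families occur arbitrarily near, in total variation, every even log-concave density. We also prove two uniqueness theorems. The normal density is determined among log-concave densities of the form $\exp(-x^2/2+o(|x|))$. Among even log-concave densities with tails $\sim\kappa e^{-b|x|}$, every density whose score converges fast enough is determined. This covers the Laplace, logistic, hyperbolic secant and Huber densities.

*Key words and phrases:* Maximum likelihood estimators, large deviations, location families, characterization of distributions, inverse problems, Fredholm operators.

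## 1. Introduction

We study how much of a location model is recorded in the large deviations of its maximum likelihood estimator (mle).

Let $f=e^{-V}$ be a positive log-concave pdf on $\mathbb R$ with score $\psi=V'$. Let $\hat\theta_n$ be an mle based on $n$ independent observations from $f(\cdot-\theta)$. If $\psi$ grows at most linearly, then for each $t>0$,

$$\lim_{n\to\infty}n^{-1}\ln\mathbb P_\theta\{\pm(\hat\theta_n-\theta)>t\}=-I_f(\pm t),$$

where

$$I_f(t)=-\ln\inf_{\lambda\in\mathbb R}\int f(x+t)e^{\lambda\psi(x)}\,dx.\tag{1.1}$$

See Theorems 3.4 and 3.6 in Arcones (2006), and Sievers (1978) and Rubin and Rukhin (1983) for earlier versions. Our question is whether $I_f=I_g$ forces $g$ to be a translate of $f$.

For the sample mean the corresponding answer is classical. Under Cramér's condition, the Legendre transform of the rate function is the cumulant generating function, which determines the distribution. Erdős and Rényi (1970) used this fact in their proof of the stochastic geyser theorem of Bártfai (1966). For the mle, the unknown pdf enters (1.1) twice, as the law of the data and as the score, and no such duality is available.

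Some features of $f$ are known to be visible in $I_f$. Its quadratic term gives the Fisher information (Bahadur, 1967), and its fourth order term involves the statistical curvature (Fu, 1982). Kester and Kallenberg (1986) compared the exponents of mle's with the Kullback–Leibler bound. Arcones (2006, Theorems 3.2 and 3.3) showed that a smooth location family attains this bound everywhere only if it is normal or log-gamma. In another direction, Teicher (1961) and Duerinckx et al. (2014) characterize a family by the form of its mle as a function of the sample. We know of no earlier result on the injectivity of $f\mapsto I_f$.

In Section 2, we show that injectivity fails, even for symmetric pdf's as near to the normal as we please. The idea is to choose $V$ so that the tilted density in (1.1) concentrates, for large $t$, at two points $k>0$ and $-\ell<0$, with masses $a>1/2$ and $1-a$. A suitable perturbation $\phi$ of $V$ then changes $I_f(t)$ by about

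$$a\,\phi(t+k)+(1-a)\,\phi(t-\ell).$$

Equating this to zero gives a stable recursion, which fixes $\phi$ on $[k,\infty)$ and leaves it free on $[0,k]$. A corner of the score at $k$ makes the exact linearized equation a Fredholm equation, so that the nonlinear equation can be solved exactly.

Section 3 contains the uniqueness theorems. All proofs are in Section 4. We write $\langle x\rangle=1+|x|$, and $C$ denotes a positive constant which may change from line to line.

## 2. Location families with the same rate function

Given $0<k<\ell$, let $\mathcal X$ be the Banach space of even functions $\phi\in C^8(\mathbb R)$ such that $\phi^{(j)}(k)=\phi^{(j)}(\ell)=0$ for $0\le j\le 8$ and

$$\|\phi\|:=\max_{0\le j\le8}\ \sup_x\ \langle x\rangle^{2-j}|\phi^{(j)}(x)|<\infty .$$

Observe that $|\phi|$, $|\phi'|$ and $|\phi''|$ are bounded by $\|\phi\|$.

**THEOREM 2.1.** *Let $V\in C^1(\mathbb R)$ be even, let $p(x)=V'(x)-x$ and let $0<k<\ell$. Suppose that:*

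*(i) $V$ is $C^\infty$ on $[-k,k]$ and on $[k,\infty)$, and $\inf V''>0$.*

*(ii) $p$ has compact support.*

*(iii) $p$ attains its maximum exactly at $k$ and $-\ell$. Moreover, $p''(-\ell)<0$ and $p'(k-)=-p'(k+)=:c>0$.*

*Then every neighborhood of $0$ in $\mathcal X$ contains an infinite dimensional smooth manifold $\mathcal M$ such that the pdf's $f_\phi\propto e^{-V-\phi}$, $\phi\in\mathcal M$, all have the same rate function (1.1) on $\mathbb R$.*

Since $\phi$ is even and $\phi(k)=0$, different $\phi$ give different location families. For small $\|\phi\|$, the pdf $f_\phi$ is strongly log-concave and has a Lipschitz score. All these families have the same inaccuracy rate at each error size. The confidence intervals $\{\theta:I(\hat\theta_n-\theta)<\alpha\}$ of Arcones (2006, Section 4) therefore have the same length in all of them, at each level $\alpha$.

*Example 1.* Let $p_1$ be odd, continuous, compactly supported and smooth away from $\pm1$. Let it equal $1-|x-1|$ near $1$ and $-1+(x-3)^2$ near $3$, and let $|p_1(x)|<1$ for every $x>0$ other than $1$ and $3$. For small $\epsilon>0$, Theorem 2.1 applies to $V'(x)=x+\epsilon p_1(x)$, with $k=1$ and $\ell=3$. Thus nonuniqueness occurs with $\sup|(-\ln f)''-1|$ arbitrarily small.

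**COROLLARY 2.1.** *Every $L^1$ neighborhood of an even log-concave pdf contains an infinite dimensional family of even, $C^1$, strongly log-concave pdf's with a common rate function.*

The second derivatives of these pdf's jump at $\pm k$. We do not know whether there are $C^\infty$ examples.

## 3. Location families determined by their rate function

The pdf's of Section 2 satisfy $-\ln f(x)=x^2/2+O(1)$. Within an even larger class, the normal pdf itself is determined.

**THEOREM 3.1.** *Let $f$ be a positive log-concave pdf with $-\ln f(x)=x^2/2+o(|x|)$ as $|x|\to\infty$. If $I_f(t)=t^2/2+o(|t|)$ as $|t|\to\infty$, then $f$ is the standard normal pdf.*

Let $\mathcal E$ denote the class of even log-concave pdf's such that $f(x)\sim\kappa e^{-bx}$ as $x\to\infty$, for some $\kappa,b>0$ depending on $f$. In this class, the behavior of $I_f$ at infinity can determine all of $f$, including its central part.

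**THEOREM 3.2.** *Let $f,g\in\mathcal E$, and let $\psi$ and $b$ be the score and the exponent of $f$. Suppose that:*

*(i) $b-\psi(x)=O(e^{-\gamma x})$ as $x\to\infty$, for each $\gamma<b/2$.*

*(ii) $I_f(t)=I_g(t)$ for all sufficiently large $t$.*

*Then $f=g$.*

*Example 2.* For the logistic pdf, $b=1$ and $b-\psi(x)\sim2e^{-x}$. For $f(x)=(\pi\cosh x)^{-1}$, $b=1$ and $b-\psi(x)\sim2e^{-2x}$. Condition (i) also holds whenever $\psi$ is eventually constant, as for the Laplace pdf and the least favorable pdf's of Huber (1964). Replacing the tails of $V$ by tangent lines shows that the pdf's satisfying (i) are dense among the even log-concave pdf's.

We do not know whether the tail restrictions on the competing pdf's in these two theorems can be removed.

## 4. Proofs

Until the end of the proof of Theorem 2.1, we assume its hypotheses. Add a constant to $V$ so that $P(x)=V(x)-x^2/2$ has compact support. Put

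$$\psi=V',\qquad \Delta(x)=p(k)-p(x),\qquad d(x)=\min(|x-k|,|x+\ell|).$$

Since $p$ is odd and not zero, $p(k)>0$. By (ii) and (iii),

$$\Delta(x)\ge C^{-1}\min(d(x)^2,1).\tag{4.1}$$

For $\phi\in\mathcal X$, define

$$M_\phi(t,\lambda)=\int e^{-(V+\phi)(x+t)+\lambda(\psi+\phi')(x)}dx,\qquad m_\phi(t)=\inf_\lambda M_\phi(t,\lambda),\qquad Z_\phi=\int e^{-V-\phi}.$$

The rate function of $f_\phi$ is $-\ln(m_\phi/Z_\phi)$. It is even, so we consider only $t\ge0$. We regard $t$ as ranging over the disjoint union of the two *pieces* $[0,2k]$ and $[2k,\infty)$, and take derivatives on each piece separately.

The order of the points $\pm k$, $\pm k-t$ is fixed on each piece. Splitting the integral at these points shows that $M_0$ is $C^\infty$ on each piece. As a function of $\lambda$, it has a positive second derivative and tends to infinity at both ends. Its minimizer $\lambda_0(t)$ is therefore $C^\infty$ on each piece. From $\int\psi e^{-V}=0$ and the monotonicity of $\psi$, we get $\lambda_0(0)=0$ and $\lambda_0(t)>0$ for $t>0$. Implicit differentiation gives $\lambda_0'(0)=1$.

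We have $M_0(t,t+s)=e^{-t^2/2+tp(k)}N(t,s)$, where

$$N(t,s)=\int e^{-P(x+t)}E(t,s,x)\,dx,\qquad E(t,s,x)=e^{-x^2/2+s\psi(x)-t\Delta(x)}.$$

Put $\alpha(t)=\lambda_0(t)-t$, $\beta(t)=\ln N(t,\alpha(t))$ and $q_t(x)=e^{-\beta(t)}E(t,\alpha(t),x)$. Then

$$m_0(t)=e^{-t^2/2+tp(k)+\beta(t)},\qquad e^{-V(x+t)+\lambda_0(t)\psi(x)}=m_0(t)e^{-P(x+t)}q_t(x).\tag{4.2}$$

**LEMMA 4.1.** *Let $a=\psi(\ell)/(\psi(k)+\psi(\ell))$, so that $a>1/2$.*

*(i) As $t\to\infty$, $\alpha(t)=O(\ln t)$, $q_t(x)dx\to a\delta_k+(1-a)\delta_{-\ell}$ weakly, and $2q_t(k)/(ct)\to a$.*

*(ii) Fix $B,j\ge0$ and $\delta>0$, and put $\Omega_t(x)=e^{B|x|+t\Delta(x)/2}q_t(x)$. Then, for all $t\ge0$,*

$$\int d(x)^j\,\Omega_t(x)\,dx\le C\langle t\rangle^{-j/2},\qquad \Omega_t(k)\le C\langle t\rangle,\qquad \Omega_t(x)\le Ce^{-t/C-x^2/4}\ \text{ if } d(x)\ge\delta .$$

*(iii) Each derivative of positive order of $\alpha$ and $\beta$ is bounded. Each $t$-derivative of*

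$$G(t,\mu):=M_0(t,\lambda_0(t)+\mu)/m_0(t)$$

*is bounded, uniformly over complex $|\mu|\le1$, and $\inf_t\partial_\mu^2G(t,0)>0$.*

PROOF. It suffices to consider large $t$. Let $|s|\le C\ln t$. By (4.1), if $d(x)\ge\delta$, then

$$e^{B|x|+t\Delta(x)/2}E(t,s,x)\le \exp(-x^2/4+C\ln^2t-t/C).\tag{4.3}$$

Near $k$, substitute $x=k+y/t$. Near $-\ell$, substitute $x=-\ell+y/\sqrt t$. In both neighborhoods $P(x+t)=0$. Since $\psi$ is Lipschitz and $s/\sqrt t\to0$, dominated convergence shows that their contributions to $N$ are asymptotic, uniformly in $s$, to

$$N_+=\frac2{ct}\,e^{-k^2/2+s\psi(k)},\qquad N_-=\Big(\frac{2\pi}{t|p''(-\ell)|}\Big)^{1/2}e^{-\ell^2/2-s\psi(\ell)}.$$

Both exceed $t^{-C}$. Hence $N\sim N_++N_-$ and

$$\partial_sN=\psi(k)N_+-\psi(\ell)N_-+o(N).$$

This derivative is negative at $s=0$ and positive at $s=C\ln t$ for large $C$. So $\alpha(t)=O(\ln t)$, and $N_+/N\to a$ at $s=\alpha(t)$. This proves (i). The same substitutions, with $\Delta/2$ in place of $\Delta$, and (4.3) give (ii).

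For (iii), write

$$N(t,s)=\int E(t,s,x)\,dx+\int(e^{-P(z)}-1)E(t,s,z-t)\,dz,$$

and let $|s-\alpha(t)|\le1$. Differentiating the first integral introduces powers of $\Delta$ and $\psi$. By (ii), each of its derivatives is $O(e^{\beta(t)})$. In the second integral, $z$ is bounded and $p(z-t)=0$, so each of its derivatives is $O(e^{-t^2/4})$. Also,

$$e^{-\beta(t)}\partial_s^2N(t,\alpha(t))\to\psi(k)\psi(\ell)>0.$$

Now (iii) follows by repeated differentiation of $\partial_sN(t,\alpha(t))=0$ and the chain rule. □

Let $\mathcal C^n_\sigma$ be the Banach space of functions $u$ which are $C^n$ on each piece and have finite norm

$$\max_{0\le j\le n}\ \sup_t\ \langle t\rangle^{\sigma-j}|u^{(j)}(t)|.$$

Put $\mathcal A=\mathcal C^{10}_0$, $\mathcal Y=\mathcal C^{10}_2$ and $\mathcal Z=\mathcal C^8_2$. Then $\mathcal Y\subset\mathcal A$, and multiplication is continuous from $\mathcal A\times\mathcal A$ to $\mathcal A$ and from $\mathcal A\times\mathcal Y$ to $\mathcal Y$.

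Write $M_\phi-M_0=D_1+D_2$, where

$$D_1=\int u(x+t)e^{\lambda(\psi+\phi')(x)}dx,\qquad u=e^{-V}(e^{-\phi}-1),$$

$$D_2=\int e^{-V(x+t)}v(x)\,dx,\qquad v=e^{\lambda\psi}(e^{\lambda\phi'}-1).$$

In the next lemma, $\phi$ and $\lambda$ may be complex.

**LEMMA 4.2.** *The functions $D_1,D_2$ are $C^{10}$ in $(t,\lambda)$ and entire in $\lambda$. For each $r>0$ there are $\epsilon,C>0$ such that, if $\|\phi\|\le\epsilon$, $|\lambda-\lambda_0(t)|\le r$ and $0\le i\le10$, then*

$$|\partial_t^iD_1|\le C\|\phi\|\langle t\rangle^{i-2}m_0(t),\qquad|\partial_t^iD_2|\le C\|\phi\|\langle t\rangle^{i-5/2}m_0(t).$$

PROOF. By Taylor's formula and (4.1),

$$|\phi^{(j)}(x)|\le C\|\phi\|\,d(x)^{8-j}\langle x\rangle^6\quad(j\le8),\qquad|\phi'|\le C\|\phi\|\Delta .$$

Since $|\lambda|\le C\langle t\rangle$, we have $|\lambda\phi'|\le\langle t\rangle\Delta/2$ for small $\epsilon$. By (4.2), for a large enough $B$,

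$$e^{-V(x+t)}|e^{\lambda\psi(x)}|e^{|\lambda\phi'(x)|}\le Cm_0(t)\Omega_t(x).\tag{4.4}$$

Powers of $\langle x\rangle$ can be absorbed by increasing $B$. We also use $\langle x+t\rangle^\sigma\le\langle t\rangle^\sigma\langle x\rangle^{|\sigma|}$.

The derivatives of $\phi$ up to order 8 vanish at $\pm k$. Hence $u\in C^8(\mathbb R)$ and $v\in C^7(\mathbb R)$. Leibniz's rule gives

$$|u^{(j)}(z)|\le C\|\phi\|\langle z\rangle^{j-2}e^{-V(z)},\qquad j\le8 .$$

In $\partial_t^iD_1$, put $\min(i,8)$ derivatives on $u$, and move the remaining ones, at most two, to the other factor by integration by parts. Relative to $|e^{\lambda(\psi+\phi')}|$, the first derivative of that factor is $O(\langle t\rangle)$. Its second derivative is a measure with density $O(\langle t\rangle^2\langle x\rangle)$ and with atoms $O(\langle t\rangle)$ at $\pm k$. The bound for $D_1$ follows from (4.4) and Lemma 4.1 (ii).

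Each term of $v^{(j)}$ contains either the factor $e^{\lambda\phi'}-1$, which is bounded by $|\lambda\phi'|e^{|\lambda\phi'|}$, or a factor $\lambda\phi^{(1+h)}$ with $1\le h\le j$. For $0\le h\le7$,

$$|\lambda\phi^{(1+h)}|\le C\|\phi\|\langle t\rangle^{1+h}(d+\langle t\rangle^{-1})^7\langle x\rangle^6 .$$

Each of the other $j-h$ derivatives costs at most $C\langle t\rangle\langle x\rangle^C$. Therefore, for $j\le7$,

$$|v^{(j)}|\le C\|\phi\|\langle t\rangle^{j+1}(d+\langle t\rangle^{-1})^7\langle x\rangle^C|e^{\lambda\psi}|e^{|\lambda\phi'|}.$$

In $\partial_t^iD_2$, move $\min(i,7)$ derivatives to $v$, leaving $h\le3$ on $e^{-V}$. The $h$-th derivative of $e^{-V}$ has density $O(\langle z\rangle^h)e^{-V(z)}$, and for $h=3$ it also has atoms at $\pm k$. These correspond to $x=\pm k-t$, where $\Omega_t$ is exponentially small. By (4.4) and Lemma 4.1 (ii),

$$|\partial_t^iD_2|\le C\|\phi\|\langle t\rangle^{i+1-7/2}m_0(t).$$

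In each case the derivative is the integral of a translate of a continuous function against a measure, with Gaussian domination. This gives the stated regularity. □

We will use the following standard fact. A bounded map from a ball of a complex Banach space into a complex Banach space is holomorphic if its compositions with a separating family of continuous linear functionals are holomorphic on complex lines (Arendt and Nikolski, 2000, Theorem 3.1; Mujica, 1986, Section 8). We apply it with evaluations at points $t$.

Define

$$\mathcal F(\phi)=\begin{cases}\dfrac{(m_0-Z_0)-(m_\phi-Z_\phi)}{\lambda_0m_0}&\text{on }[0,2k],\\[2mm] 1-m_\phi/m_0&\text{on }[2k,\infty),\end{cases}$$

with the value at $0$ taken by continuity. The pair $(\mathcal F(\phi),Z_\phi)$ determines the rate function of $f_\phi$.

**LEMMA 4.3.** *$\mathcal F$ is a smooth map from a neighborhood of $0$ in $\mathcal X$ into $\mathcal Y$. Its derivative $T$ at $0$ is given on $[0,2k]$ by*

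$$T\phi=\frac1{m_0}\int e^{-V(x+t)}\Big[\frac{e^{\lambda_0\psi(x)}-1}{\lambda_0}\,\phi(x+t)-e^{\lambda_0\psi(x)}\phi'(x)\Big]dx,\tag{4.5}$$

*and on $[2k,\infty)$ by*

$$T\phi=\frac1{m_0}\int e^{-V(x+t)+\lambda_0\psi(x)}\big[\phi(x+t)-\lambda_0\phi'(x)\big]dx.\tag{4.6}$$

PROOF. By (4.2) and Lemma 4.1 (iii), the derivatives of $\lambda_0$ are bounded and $|(1/m_0)^{(i)}|\le C\langle t\rangle^i/m_0$. Lemma 4.2 and Cauchy's estimates in $\lambda$ now show that

$$(\phi,\mu)\mapsto(M_\phi-M_0)(\cdot,\lambda_0+\mu)/m_0$$

is bounded in $\mathcal Y$ by $C\|\phi\|$, for small complex $\phi$ and $|\mu|\le1$. So it is holomorphic.

Expand this map as $\sum_{j\ge0}h_j(\phi)\mu^j$, and write $G=1+\sum_{j\ge2}g_j\mu^j$. Then $\|h_j(\phi)\|_{\mathcal Y}\le C\|\phi\|$, $\|g_j\|_{\mathcal A}\le C$ and $1/g_2\in\mathcal A$. We may thus substitute for $\mu$ a small element of $\mathcal Y$. The critical point equation is

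$$h_1(\phi)+\sum_{j\ge2}j(g_j+h_j(\phi))\mu^{j-1}=0 .$$

Its derivative in $\mu$ at $(0,0)$ is multiplication by $2g_2$, which is invertible on $\mathcal Y$. The implicit function theorem gives a solution $\mu_\phi\in\mathcal Y$, depending smoothly on real $\phi$, with $\mu_0=0$.

By convexity, $\lambda_0(t)+\mu_\phi(t)$ minimizes $M_\phi(t,\cdot)$. At $t=0$ the minimizer is $0$, so $\mu_\phi(0)=0$. Eliminating $h_1$, we obtain

$$1-m_\phi/m_0=-h_0(\phi)+\mu_\phi^2Q_\phi,\qquad Q_\phi=\sum_{j\ge2}(j-1)(g_j+h_j(\phi))\mu_\phi^{j-2}\in\mathcal A .$$

This proves smoothness on the second piece. On the first piece, since $M_\phi(t,0)=Z_\phi$,

$$\mathcal F(\phi)=-\frac1{m_0}\int_0^1\partial_\lambda(M_\phi-M_0)(t,s\lambda_0)\,ds+\frac t{\lambda_0}\,\frac{\mu_\phi^2}t\,Q_\phi .$$

The first term is holomorphic in $\phi$, with values in $C^{10}[0,2k]$, by Lemma 4.2 with a large $r$. The function $t/\lambda_0$ is smooth. Finally, $(u,v)\mapsto uv/t$ is a continuous bilinear map into $C^{10}[0,2k]$ on pairs of $C^{10}$ functions vanishing at $0$. Indeed, $u/t$ and $v/t$ are $C^9$, and

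$$(uv/t)^{(10)}=\sum_{j=1}^{10}\binom{10}ju^{(j)}(v/t)^{(10-j)}+(u/t)\big(v^{(10)}-10(v/t)^{(9)}\big).$$

So $\mathcal F$ is smooth. The terms containing $\mu_\phi^2$ are $O(\|\phi\|^2)$. Differentiating the other terms at fixed $t$ gives (4.5) and (4.6). □

Let $\mathcal X_+$ consist of the $\phi\in\mathcal X$ which vanish on $[-k,k]$, and $\mathcal X_0$ of those which vanish outside $[-k,k]$. Then $\mathcal X=\mathcal X_0\oplus\mathcal X_+$.

**LEMMA 4.4.** *$T:\mathcal X_+\to\mathcal Y$ is a Fredholm operator.*

PROOF. Define $S:\mathcal Y\to\mathcal Z$ by $Su=u-(c\langle t\rangle)^{-2}u''$. This operator is bounded and its kernel has dimension at most four. Put

$$|\phi|_*=\max_{j\le7}\sup_xe^{-|x|}|\phi^{(j)}(x)|.$$

By the Arzelà–Ascoli theorem, the unit ball of $\mathcal X$ is precompact for this norm.

*Step 1: bounded $t$.* Fix $L$. We claim that for $t\le L$ we have $(T\phi)^{(j)}(t)=O(|\phi|_*)$ if $j\le9$, and

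$$(T\phi)^{(10)}(t)=-A_+(t)\phi^{(8)}(t+k)+A_-(t)\phi^{(8)}(t-k)+O(|\phi|_*).\tag{4.7}$$

Here

$$A_\pm(t)=\frac{2c\,\omega(t)}{m_0(t)}\Big[e^{-V(t\pm k)\pm\lambda_0\psi(k)}+e^{-V(k)-\lambda_0\psi(t\pm k)}\Big]>0,$$

with $\omega=1$ on the first piece and $\omega=\lambda_0$ on the second.

In the first term of (4.5) or (4.6), use the variable $z=x+t$. The kernel multiplying $\phi(z)$ is piecewise smooth with Gaussian decay, and it is continuous across the moving break points $z=t\pm k$. Boundary terms thus appear first in the second $t$-derivative, as multiples of $\phi(t\pm k)$. The jump of $\psi'$ at $\pm k$ is $\mp2c$, which gives the first summand of $A_\pm$.

In the second term, the kernel multiplying $\phi'(x)$ and its first $t$-derivative are continuous across $x=\pm k-t$. Boundary terms appear first in the third derivative, as multiples of $\phi'(\pm k-t)=-\phi'(t\mp k)$. The jump of $(e^{-V})''$ at $\pm k$ is $\pm2ce^{-V(k)}$, which gives the second summand.

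All coefficients are smooth on each piece. After ten differentiations, the remaining terms are integrals of $\phi$ or $\phi'$ against kernels with Gaussian decay, or involve $\phi^{(j)}(t\pm k)$ with $j\le7$. This proves the claim.

*Step 2: large $t$.* We claim that for $j\le8$, as $t\to\infty$ and uniformly in $\phi$,

$$\langle t\rangle^{2-j}\big|(ST\phi)^{(j)}(t)-a\phi^{(j)}(t+k)\big|\le(1-a+o(1))\|\phi\|.\tag{4.8}$$

Up to sign, the second term of (4.6) is the derivative at $\phi=0$ of $D_2(t,\lambda_0)/m_0$. By Lemma 4.2, the latter map is bounded, hence holomorphic, with values in $\mathcal C^{10}_{5/2}$. So this term contributes $O(t^{-1/2})\|\phi\|$ to (4.8).

The first term of (4.6) equals $\int q_t(x)\tilde\phi(x+t)\,dx$, where $\tilde\phi=e^{-P}\phi\in\mathcal X$ and $\|\tilde\phi\|\le C\|\phi\|$. By Lemma 4.1,

$$|\partial_t^hq_t|\le C\langle x\rangle^hq_t,\qquad|\partial_x\partial_t^hq_t|\le Ct\langle x\rangle^{h+1}q_t .$$

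Consider the $i$-th derivative of this integral, $i\le10$. The terms in which a $t$-derivative falls on $q_t$ are $O(t^{i-3})\|\phi\|$; here we integrate by parts once if $\tilde\phi$ carries nine derivatives. Derivatives of the coefficient $\langle t\rangle^{-2}$ in $S$ also give lower order terms. Integrating by parts twice in the main term, we obtain

$$(ST\phi)^{(j)}(t)=\int\tilde\phi^{(j)}(x+t)\,\nu_t(dx)+O(t^{j-5/2})\|\phi\|,\qquad\nu_t=q_t-(c\langle t\rangle)^{-2}\partial_x^2q_t .$$

Now $\partial_x\ln q_t=-x+\alpha(t)\psi'+tp'$. So $\nu_t$ has an atom at $k$ of mass

$$\frac{2\lambda_0(t)q_t(k)}{c\langle t\rangle^2}\to a,$$

an exponentially small atom at $-k$, and the density

$$q_t(x)\big[1-p'(x)^2/c^2+O(t^{-1}\ln t)\langle x\rangle^2\big].$$

The function $1-p'^2/c^2$ is bounded and continuous. It equals $0$ at $k$ and $1$ at $-\ell$. By Lemma 4.1, the $L^1$ norm of this density tends to $1-a$.

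Finally, $\langle t\rangle^{2-j}|\tilde\phi^{(j)}(x+t)|$ is at most $(1+o(1))\|\phi\|$ for $|x|\le\ell+1$, and at most $C\langle x\rangle^6\|\phi\|$ everywhere. The region $|x|>\ell+1$ is negligible by Lemma 4.1 (ii). This proves (4.8).

*Step 3: a homotopy.* On $\mathcal X_+$, let $U_0\phi=a\phi(\cdot+k)$ and $U_s=(1-s)U_0+sST$, $0\le s\le1$. The operator $U_0$ is an isomorphism onto a subspace of $\mathcal Z$ defined by finitely many conditions at $0$, $\ell-k$ and $2k$. So it is Fredholm.

Since $(1-a)/a<1$, (4.8) gives $L$ and $\rho<1$ such that

$$\max_{j\le8}\sup_{x\ge L+k}\langle x\rangle^{2-j}|\phi^{(j)}(x)|\le C\|U_s\phi\|_{\mathcal Z}+\rho\|\phi\|.$$

For $t\le L$, (4.7) shows that the coefficient of $\phi^{(8)}(t+k)$ in $(U_s\phi)^{(8)}(t)$ is $(1-s)a+s(c\langle t\rangle)^{-2}A_+(t)$. This is bounded away from zero. Hence

$$|\phi^{(8)}(t+k)|\le C\big(\|U_s\phi\|_{\mathcal Z}+|\phi|_*+|\phi^{(8)}(t-k)|\big).$$

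The last term vanishes for $t\le2k$, so we can iterate in steps of length $2k$. Lower derivatives on $[0,L+k]$ are bounded by $C|\phi|_*$. Combining these estimates,

$$\|\phi\|\le C(\|U_s\phi\|_{\mathcal Z}+|\phi|_*),\qquad\phi\in\mathcal X_+ .$$

As the unit ball is precompact for $|\cdot|_*$, each $U_s$ has a finite dimensional kernel and a closed range (Peetre's lemma). The index of such operators, finite or not, is locally constant (Kato, 1976, Theorem IV.5.17). So $U_1=ST$ is Fredholm.

It follows that $T$ has a finite dimensional kernel in $\mathcal X_+$, and that $T\mathcal X_++\ker S=S^{-1}(ST\mathcal X_+)$ has finite codimension in $\mathcal Y$. Since $\dim\ker S\le4$, $T$ is Fredholm. □

PROOF OF THEOREM 2.1. We use the Lyapunov–Schmidt reduction. By Lemma 4.4, there are a closed subspace $\mathcal X_1\subset\mathcal X_+$ and a finite dimensional subspace $\mathcal Y_0\subset\mathcal Y$ such that $T$ is an isomorphism from $\mathcal X_1$ onto its closed range, and $\mathcal Y=T\mathcal X_1\oplus\mathcal Y_0$. Let $\Pi$ be the projection onto $T\mathcal X_1$.

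By the implicit function theorem, there is a smooth map $\zeta$ from a neighborhood of $0$ in $\mathcal X_0$ into $\mathcal X_1$, with $\zeta(0)=0$ and

$$\Pi\mathcal F(\xi+\zeta(\xi))=0 .$$

The rate function of $f_{\xi+\zeta(\xi)}$ is then determined by

$$\Theta(\xi)=\big(\mathcal F(\xi+\zeta(\xi)),\,Z_{\xi+\zeta(\xi)}\big)\in\mathcal Y_0\times\mathbb R .$$

This smooth map has a finite dimensional target. In any open neighborhood of $0$, choose a point where the rank of its derivative is largest. The rank is constant near that point. By the rank theorem, the level set through it is locally a submanifold of finite codimension in the infinite dimensional space $\mathcal X_0$. Its image under $\xi\mapsto\xi+\zeta(\xi)$ is the required $\mathcal M$. □

PROOF OF COROLLARY 2.1. After convolution with a narrow normal pdf and multiplication by a wide one, we may assume that the given pdf is $e^{-V_0}$, with $V_0$ smooth and $V_0''>0$. Put $p=V_0'-x$ on $[0,L]$. Choose $p^*>\max_{[0,L]}|p|$, $k=L+1$ and $\ell>k+2p^*$.

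Extend $p$ to $[0,\infty)$, smoothly except at $k$ and with $\inf p'>-1$, as follows. It reaches $p^*$ at $k$, with slopes $1/2$ and $-1/2$ on the two sides. It then decreases to a nondegenerate minimum $-p^*$ at $\ell$, and vanishes for large $x$. Elsewhere $|p|<p^*$. The odd extension of $p$ defines a $V$ which satisfies the hypotheses of Theorem 2.1 and equals $V_0$ on $[-L,L]$. By convexity, $\int_L^\infty e^{-V}\le e^{-V_0(L)}/V_0'(L)\to0$ as $L\to\infty$. Theorem 2.1 now gives the claim. □

PROOF OF THEOREM 3.1. Let $q$ be a bounded pdf with compact support and $\int\psi q=0$. By Jensen's inequality in (1.1),

$$I_f(t)\le\int V(x+t)q(x)\,dx+\int q\ln q=\frac{t^2}2+t\int xq(x)\,dx+o(|t|).$$

Letting $t\to\pm\infty$, we get $\int xq(x)\,dx=0$.

Fix bounded intervals $J_+$ and $J_-$ on which $\psi$ is positive and negative, respectively. Choose $\gamma$ so that $x-\gamma\psi(x)$ has integral zero over $J_+$. Taking for $q$ a combination of $1_{J_+}$ and $1_{J_-}$, we see that it also has integral zero over $J_-$.

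For any bounded interval $J$, adding a nonnegative multiple of $1_{J_+}$ or $1_{J_-}$ to $1_J$ gives a multiple of an admissible $q$. So $x-\gamma\psi(x)$ has integral zero over every $J$, and it vanishes a.e. The growth of $V$ forces $\gamma=1$. □

PROOF OF THEOREM 3.2. Consider first any $f\in\mathcal E$, with distribution function $F$. On $(0,\infty)$, the function $w=b-\psi$ is nonincreasing, integrable and takes values in $[0,b]$. In particular, $xw(x)\to0$. With $W(x)=\int_x^\infty w$, we have $f(x)=\kappa e^{-b|x|-W(|x|)}$.

Let $M(t,\lambda)$ be the integral in (1.1), and let $m(t)$ be its infimum in $\lambda$. For $t>0$, only $\lambda\ge0$ need be considered. Put

$$\Gamma(\lambda)=\kappa\int_0^\infty e^{-bx-\lambda w(x)}dx,\qquad R(t,\lambda)=e^{2b\lambda-bt}\Gamma(\lambda).$$

Splitting $M$ at $x=0$ gives, for $t,\lambda\ge0$,

$$\min(F(t),e^{-W(t)})\,(1+R)\le e^{b\lambda}M\le(1+\eta)(1+R),\tag{4.9}$$

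where

$$\eta=\eta(t,\lambda)=\int_0^\infty f(t-x)(e^{\lambda w(x)}-1)\,dx.$$

Let $\lambda=t/2+o(t)$. Splitting the last integral at $t/4$,

$$\eta\le e^{-bt/4+o(t)}+e^{\lambda w(t/4)}-1\to0 .$$

If $f$ satisfies (i), split it instead at $\sqrt t$, beyond which $\lambda w\le1$. For each $0<\gamma<b/2$,

$$\eta\le e^{-bt/2+o(t)}+Ct\int_0^\infty e^{-b|t-x|-\gamma x}dx=O(te^{-\gamma t}).$$

Thus both error factors in (4.9) tend to $1$. Under (i), they are $1+O(e^{-\gamma t})$ for each $\gamma<b/2$.

The function $\ln\Gamma$ is convex and nonincreasing. It is $o(\lambda)$, because $w(x)\to0$. Hence $\Gamma'/\Gamma\to0$. Given a large $\lambda$, put

$$t_f(\lambda)=2\lambda+b^{-1}\ln\big(\Gamma(\lambda)+\Gamma'(\lambda)/b\big)=2\lambda+o(\lambda).$$

For $t=t_f(\lambda)$, the convex function $\mu\mapsto e^{-b\mu}(1+R(t,\mu))$ is minimized at $\lambda$, and $R(t,\lambda)\to1$. So (4.9) holds at this pair $(t,\lambda)$ with $m(t)$ in place of $M$. Since $t_f$ is continuous and tends to infinity, it follows that $I_f(t)/t\to b/2$.

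Now let $f,g$ be as in the theorem. By (ii), they have the same $b$. At $t=t_f(\lambda)$,

$$(1-o(1))(1+R_f)\le e^{b\lambda}m_f(t)=e^{b\lambda}m_g(t)\le e^{b\lambda}M_g(t,\lambda)\le(1+o(1))(1+R_g).\tag{4.10}$$

Thus $\liminf\Gamma_g/\Gamma_f\ge1$. Exchanging $f$ and $g$, we get $\Gamma_g\sim\Gamma_f$.

Next, we show that $g$ also satisfies (i). Let $0<\gamma'<\gamma<b/2$. Integrating over $x\ge\gamma^{-1}\ln\lambda$ gives $\Gamma_f(\lambda)\ge C^{-1}\lambda^{-b/\gamma}$. By the monotonicity of $w_g$, for each $x>0$,

$$\Gamma_g(\lambda)\le C(e^{-\lambda w_g(x)}+e^{-bx}).$$

Taking $\lambda=e^{\gamma'x}$, we obtain $w_g(x)=O(xe^{-\gamma'x})$, as required.

We can therefore repeat (4.10) with the exponential error bounds. Since $t\sim2\lambda$ and $\Gamma_f,\Gamma_g$ are bounded,

$$\Gamma_f(\lambda)-\Gamma_g(\lambda)=O(e^{-\tau\lambda})\quad\text{for each }0<\tau<b.\tag{4.11}$$

Let $\sigma_f$ be the image of $\kappa_fe^{-bx}dx$ on $(0,\infty)$ under $w_f$, and define $\sigma_g$ likewise. These measures on $[0,b]$ have Laplace transforms $\Gamma_f$ and $\Gamma_g$. We use a classical Phragmén–Lindelöf argument. The entire function

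$$h(z)=\int_{[0,\tau)}e^{z(\tau-v)}(\sigma_f-\sigma_g)(dv)$$

has exponential type. It is bounded on the imaginary axis and on the negative real axis. By (4.11), it is bounded on the positive real axis. So it is bounded in each quadrant, and is constant. It tends to $0$ as $z\to-\infty$, so $h=0$. Hence $\sigma_f=\sigma_g$ on $[0,b)$.

For $0<v<b$, let $x_f(v)$ be the length of $\{x>0:w_f(x)>v\}$. Then $\sigma_f([0,v])=b^{-1}\kappa_fe^{-bx_f(v)}$. Therefore

$$x_g(v)=x_f(v)+\delta\quad(0<v<b),\qquad\delta=b^{-1}\ln(\kappa_g/\kappa_f).$$

The roles of $f$ and $g$ are now symmetric, so we may assume $\delta\ge0$. Then $w_g(x+\delta)=w_f(x)$ for a.e. $x>0$, and so $g(x+\delta)=f(x)$ for $x\ge0$. Both pdf's give mass $1/2$ to $(0,\infty)$. Hence $\delta=0$ and $f=g$. □
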